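# Noise at the Boundary: Minimax Rates and Universal Methods for Constrained Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz monotone variational inequalities on compact convex sets when the variance of the oracle is proportional to the squared norm of the operator. Without constraints, this *relative* noise vanishes at solutions, and the deterministic $\mathcal O(1/T)$ rate is known to survive. With constraints, the noise can persist at the solution. We determine the minimax rate for every feasible set in dimension at least two: it is the modulus of smoothness of the set's support function at scale $1/\sqrt T$. In particular, the rate $\mathcal O(1/T)$ is attainable if and only if the set is strongly convex, and relative noise improves on absolute noise if and only if the set is strictly convex. The characterization extends to product domains, so it covers saddle-point problems and monotone games. Finally, we give a single method that attains the optimal order in $T$ under both noise profiles, with no prior knowledge of the operator or the oracle.

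## 1 Introduction

We consider constrained variational inequalities

$$\text{Find } x^*\in\mathcal X \text{ such that } \langle A(x^*),x-x^*\rangle\ge 0\ \text{ for all } x\in\mathcal X,\tag{VI}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex and $A$ is monotone and Lipschitz. With $T$ exact evaluations of $A$, extra-gradient methods achieve an $\mathcal O(1/T)$ gap [14]. With noisy evaluations of bounded variance, the optimal rate is $1/\sqrt T$ [11].

Antonakopoulos, Pethick, Kavis, Mertikopoulos and Cevher [1] asked which oracles close this gap, and whether one method can adapt to the quality of the oracle. For unconstrained cocoercive problems, they answered both questions using the relative noise model of Polyak [16], in which the variance at $x$ is at most $c\|A(x)\|^2$. Hsieh et al. [8] later removed cocoercivity and explicitly left the constrained case open.

Both analyses show that the squared operator norms along the trajectory are summable, so the total variance is finite. Constraints remove this mechanism. At a boundary solution one typically has $A(x^*)\ne0$, and the variance then stays of order one however close the iterates get. This leaves two questions:

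1. *On which feasible sets does relative noise still close the stochastic-deterministic gap, and what is the optimal rate on the others?*
2. *Can that rate be attained without knowing the noise profile or the parameters of the operator?*

**Our contributions in the context of related work.** The answers depend on one geometric quantity, the modulus of smoothness $\rho_{\mathcal X}$ of the support function of $\mathcal X$.

1. For every $\mathcal X$ with $d\ge2$, the minimax gap under relative noise is $\Theta(\rho_{\mathcal X}(1/\sqrt T))$. The lower bound uses only constant operators. Thus a monotone variational inequality has the same minimax order as noisy *linear* optimization on the same set.
2. The gap closes exactly when $\mathcal X$ is strongly convex. On a product domain, with noise relative to each player's own feedback, it closes exactly when every factor is strongly convex.
3. For bounded oracles, one method that knows only $\mathcal X$ and $T$ attains this rate under relative noise and $\mathcal O(1/\sqrt T)$ under absolute noise.

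No result requires cocoercivity or a lower bound on $\|A(x^*)\|$, and no bound contains a factor $\log T$.

| Feasible set | Absolute noise | Relative noise |
|---|---|---|
| $\mathbb R^d$ (known) | $\mathcal O(1/\sqrt T)$ | $\mathcal O(1/T)$ [1, 8] |
| Balls, ellipsoids, and products of these | $\Theta(1/\sqrt T)$ | $\Theta(1/T)$ |
| Box, with coordinatewise noise | $\Theta(1/\sqrt T)$ | $\mathcal O(1/T)$ |
| $\ell_p$ ball, $2\le p<\infty$ | $\Theta(1/\sqrt T)$ | $\Theta(T^{-p/(2p-2)})$ |
| Simplex, or any polytope as one block | $\Theta(1/\sqrt T)$ | $\Theta(1/\sqrt T)$ |
| Any compact convex $\mathcal X$, as one block | $\Theta(1/\sqrt T)$ | $\Theta(\rho_{\mathcal X}(1/\sqrt T))$ |

**Table 1:** Rates for the expected gap in dimension $d\ge2$. The last column, below its first row, follows from Theorem 3.

The closest work on curved sets comes from online learning. Huang et al. [9] and Tsuchiya and Ito [18] obtain logarithmic regret, with constants that diverge as the mean gradient tends to zero. Dekel et al. [6] obtain logarithmic regret from hints that are accurate in a relative sense. We discuss these and other antecedents in Appendix A.

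## 2 Problem setup and preliminaries

**Examples and motivation.** Throughout, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and convex with diameter $D_i>0$. We put $D^2=\sum_iD_i^2$. Norms are Euclidean, $x^i$ is the $i$-th block of $x$, and $\Pi_i$ is the projection onto $\mathcal X_i$.

**Example 1** (A general domain). The case $n=1$ allows any feasible set. It includes convex minimization, where $A=\nabla f$.

**Example 2** (Games). In a monotone game, $\mathcal X_i$ is the action set of player $i$ and $A^i$ is the gradient of that player's loss. Convex-concave saddle-point problems have $n=2$. Games with bounded scalar actions are played on a box.

**Regularity conditions.** We make one assumption on the operator.

**Assumption 1.** The operator $A$ is monotone and $L$-Lipschitz on $\mathcal X$, and $\|A^i(x)\|\le G_i$ for all $x\in\mathcal X$, where $L,G_i>0$.

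**The gap function.** We measure the quality of $\hat x\in\mathcal X$ by

$$\operatorname{Gap}(\hat x)=\max_{x\in\mathcal X}\langle A(x),\hat x-x\rangle .\tag{Gap}$$

It is nonnegative and vanishes exactly at the solutions of (VI).

**The modulus of a set.** Let $\mathcal C$ be compact and convex, with diameter $D_{\mathcal C}>0$ and support function $h(u)=\max_{x\in\mathcal C}\langle u,x\rangle$. Define

$$\rho_{\mathcal C}(\tau)=\max_{\|u\|=1,\ \|v\|\le\tau}\big[h(u+v)+h(u-v)-2h(u)\big],\qquad \omega_{\mathcal C}(\tau)=\rho_{\mathcal C}(\tau)+D_{\mathcal C}\tau^2 .$$

We write $\rho_i,\omega_i$ when $\mathcal C=\mathcal X_i$.

A unit vector $\nu$ is *normal* at $x\in\mathcal C$ if $\langle\nu,x\rangle=h(\nu)$. The set is *strictly convex* if each unit vector is normal at only one point. It is *strongly convex* with radius $R$ if

$$\langle\nu,x-y\rangle\ge\|x-y\|^2/(2R)\qquad\text{whenever $\nu$ is normal at $x$ and $y\in\mathcal C$}.$$

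This says that $\mathcal C$ lies in the ball of radius $R$ centered at $x-R\nu$; see [19]. Balls, ellipsoids and intervals of $\mathbb R$ are strongly convex.

**Proposition 1.** *Let $\mathcal C\subset\mathbb R^m$ be as above, write $\rho=\rho_{\mathcal C}$ and $\omega=\omega_{\mathcal C}$, and let $\tau>0$.*

1. *Both functions are nondecreasing, $\rho(\tau)\le D_{\mathcal C}\tau$, and $\omega(\lambda\tau)\le5\lambda^2\omega(\tau)$ for $\lambda\ge1$.*
2. *If $m\ge2$ and $\tau\le1$, then $\rho(\tau)\ge D_{\mathcal C}\tau^2/4$.*
3. *If $\nu$ is normal at $x$ and $y\in\mathcal C$, then*
$$\langle\nu,x-y\rangle\ge\frac{\tau^2}{10\,\omega(\tau)}\|x-y\|^2-\omega(\tau).\tag{1}$$
4. *If $\mathcal C$ is strongly convex with radius $R$, then $\rho(\tau)\le R\tau^2$. If it is not strongly convex, then $\rho(\tau)/\tau^2\to\infty$ as $\tau\to0$.*
5. *As $\tau\to0$, we have $\rho(\tau)=o(\tau)$ if $\mathcal C$ is strictly convex, and $\rho(\tau)=\Theta(\tau)$ otherwise.*

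The proof is in Appendix B. Inequality (1) lets us treat *any* set as strongly convex, at an additive cost of $\omega(\tau)$.

**Example 3** ($\ell_p$ balls). For $2\le p<\infty$, the support function is the $\ell_{p'}$ norm, where $p'=p/(p-1)$. In fixed dimension $m\ge2$, we have $\rho(\tau)=\Theta(\tau^{p'})$. The lower bound follows from $u=e_1$, $v=\tau e_2$. The upper bound follows from Clarkson's inequality $\|u+v\|_{p'}^{p'}+\|u-v\|_{p'}^{p'}\le2\|u\|_{p'}^{p'}+2\|v\|_{p'}^{p'}$.

## 3 The method

### 3.1 The oracle and its noise profiles

A call at $x\in\mathcal X$ returns $g=A(x)+U$, using fresh independent randomness.

**Assumption 2.** There are $c>0$ and $\sigma_i\ge0$ such that, for all $x$ and $i$,

$$\mathbb E[U]=0,\qquad \mathbb E\|U^i\|^2\le\sigma_i^2+c\|A^i(x)\|^2 .$$

We put $\sigma^2=\sum_i\sigma_i^2$ and call the noise *relative* if $\sigma=0$. For $n=1$, this contains both variance conditions of [1]. For general $n$, it is the model of [8].

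**Example 4** (Percentage errors). Suppose coordinate $k$ is observed as $(1+\xi_k)A_k(x)$, where $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2\le c$. This noise is relative for every block decomposition. Random coordinate sampling is the special case with $c=d-1$.

### 3.2 A boundary-aware extra-gradient method

Fast rates call for a constant step-size near an interior solution, but a decaying one near a noisy boundary solution. The projection step tells these situations apart. If the operator is large while the iterate barely moves, the projection is removing a large normal vector. By (1), that vector supplies curvature in proportion to its length. We therefore shrink each block's step-size according to the normal vectors it has accumulated.

The parameters are integers $K,b\ge1$, a base step-size $\gamma>0$, a resolution $\tau\ge1/K$, and numbers $G_i>0$. Put

$$s_i=\omega_i(\tau),\qquad \kappa_i=\frac{\tau^2}{10s_i},\qquad \Gamma=\sum_iG_is_i .$$

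The state at round $t$ consists of a point $X_t\in\mathcal X$, a weight $w_t$, and accumulators $q^i_t$. These determine

$$M_t^i=\frac1{\gamma K}+\kappa_iG_iq_t^i .$$

Start from any $X_1\in\mathcal X$, with $w_1=q_1^i=1/K^2$. Let $g_t$ and $g_{t+1/2}$ be averages of $b$ oracle calls at $X_t$ and $X_{t+1/2}$, respectively. Round $t$ is

$$\begin{aligned}
X^i_{t+1/2}&=\Pi_i\big(X^i_t-(w_t/M^i_t)\,g^i_t\big),\\
N^i_t&=(M^i_t/w_t)(X^i_t-X^i_{t+1/2})-g^i_t,\qquad \theta^i_t=\min\{1,\|N^i_t\|/G_i\},\\
q^i_{t+1}&=q^i_t+w_t\theta^i_t,\\
X^i_{t+1}&=\Pi_i\big(X^i_{t+1/2}-(w_t/M^i_{t+1})(g^i_{t+1/2}-g^i_t)\big),\\
w_{t+1}&=\min\Big\{\frac1K,\ 2w_t,\ \min_i\frac{\sqrt{nq^i_{t+1}}}{K\theta^i_t}\Big\}.
\end{aligned}\tag{BEG}$$

A fraction with denominator zero is read as $+\infty$. The method ends at the first round $\bar S$ with $\sum_{t\le\bar S}w_t\ge1$, so the total weight lies in $[1,2]$. It returns the $w$-weighted average $\bar X$ of the points $X_{t+1/2}$.

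The weight rule handles a large normal vector that appears late in the run. It lowers the weight until the block has accumulated enough curvature, which avoids a factor $\log T$. The restriction $w_{t+1}\le2w_t$ keeps a single misleading sample from undoing this. The slowdown costs only a constant factor.

**Proposition 2.** *On every sample path, $\bar S\le10K$. Hence (BEG) makes at most $20bK$ oracle calls.*

For the energy inequality, define

$$\operatorname{Reg}_S=\max_{y\in\mathcal X}\sum_{t\le S}w_t\langle A(X_{t+1/2}),X_{t+1/2}-y\rangle,$$

$$P_t=\sum_iM^i_t\|X^i_t-X^i_{t+1/2}\|^2,\qquad Q_t=\sum_i\frac{w_t^2}{M^i_t}\|g^i_{t+1/2}-g^i_t\|^2 .$$

By monotonicity, $\operatorname{Reg}_S$ is at least $\sum_{t\le S}w_t$ times the gap of the weighted average at round $S$. Therefore

$$\operatorname{Reg}_S\ge0\ \text{ for every } S,\qquad \operatorname{Gap}(\bar X)\le\operatorname{Reg}_{\bar S}.\tag{2}$$

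Let $\mathcal F_t$ be the history before round $t$, and let $\mathcal F_{t+1/2}$ also include $g_t$. A *stopping round* is a random $S\in\{1,\dots,\bar S\}$ with $\{S\ge t\}\in\mathcal F_t$ for all $t$.

**Proposition 3.** *For any parameters as above, any unbiased oracle with bounded second moments, and any stopping round $S$,*

$$\mathbb E\Big[\operatorname{Reg}_S+\frac12\sum_{t\le S}P_t\Big]\le\frac{D^2}{\gamma K}+3\Gamma+\mathbb E\sum_{t\le S}Q_t .\tag{3}$$

Both propositions are proved in Appendix C. Inequality (3) holds even if the parameters are badly tuned, and the method observes each $Q_t$. Section 5 relies on these two facts.

## 4 Non-adaptive Analysis

### 4.1 The upper bound

Given a budget $T$ and the constants of Assumptions 1 and 2, set

$$b=\lceil1024c\rceil,\quad K=\Big\lfloor\frac T{20b}\Big\rfloor,\quad \tau=\sqrt{\frac c{bK}},\quad \gamma=\min\Big\{\frac1{8L},\frac{D\sqrt b}{\sigma\sqrt K}\Big\}.\tag{4}$$

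**Theorem 1.** *There are universal constants $C,C_0$ such that, under Assumptions 1 and 2 and for $T\ge C_0(c+1/c)$, the method (BEG) with parameters (4) makes at most $T$ calls and satisfies*

$$\mathbb E[\operatorname{Gap}(\bar X)]\le C\Big[\frac{(1+c)LD^2}T+\frac{\sigma D}{\sqrt T}+\log(2n)\sum_iG_i\,\omega_i\big(\sqrt{c/T}\big)\Big].\tag{5}$$

*The same bound holds for $\mathbb E\operatorname{Reg}_{\bar S}$ and for $\mathbb E\sum_{t\le\bar S}Q_t$.*

The proof, in Appendix D, splits the operator into a displacement and a normal vector. The variance due to the displacement is absorbed by $P_t$ in (3). The variance due to the normal vector is paid for by the growth of $M_t^i$.

For a single strongly convex set of radius $R$, with $G=G_1$ and $\sigma=0$, the bound becomes

$$\mathbb E[\operatorname{Gap}(\bar X)]=\mathcal O\Big(\frac{(1+c)LD^2+cGR}{T}\Big),$$

with no dependence on the dimension.

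### 4.2 The lower bound

We allow any randomized algorithm that makes at most $T$ calls and returns a point $\hat x\in\mathcal X$.

**Theorem 2.** *Let $c,G_i>0$ and $T\ge4c$. For every such algorithm, there are a constant operator with $\|A^i\|\le G_i$ and a relative-noise oracle with parameter $c$ such that*

$$\mathbb E[\operatorname{Gap}(\hat x)]\ge\frac1{512}\sum_iG_i\,\rho_i\big(\sqrt{c/T}\big).$$

*Moreover, this oracle satisfies $\|g^i\|\le G_i(1+\sqrt c)$.*

The proof is a two-point test in each block and is given in Appendix D. The same argument gives a lower bound of order $\sum_i\sigma_iD_i/\sqrt T$ under absolute noise on *every* domain. Curvature alone therefore does not improve the minimax rate.

### 4.3 When does the gap close?

Fix $c,L,G_i>0$. Let $\mathfrak R_T$ be the infimum over algorithms of the worst-case expected gap, over all instances satisfying Assumptions 1 and 2 with $\sigma=0$.

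**Theorem 3.** *As $T\to\infty$:*

1. *If some $d_i\ge2$, then $\mathfrak R_T=\Theta\big(\sum_i\rho_i(1/\sqrt T)\big)$.*
2. *$\mathfrak R_T=\mathcal O(1/T)$ if and only if every $\mathcal X_i$ is strongly convex.*
3. *$\mathfrak R_T=o(1/\sqrt T)$ if every $\mathcal X_i$ is strictly convex. Otherwise, $\mathfrak R_T=\Theta(1/\sqrt T)$.*

*In addition, suppose that all $d_i\ge2$, $c\ge1$, $G_i\ge LD_i$ and $T\ge C_0(c+1/c)$. Then the bounds of Theorems 1 and 2 agree up to a universal multiple of $\log(2n)$. In particular, for $n=1$,*

$$\mathfrak R_T\asymp G\,\rho_{\mathcal X}\big(\sqrt{c/T}\big)$$

*with constants independent of the set, the dimension and all parameters.*

*Proof.* By Proposition 1(1), rescaling the argument of $\omega_i$ by a constant changes it by at most a constant factor. Theorem 1 thus gives $\mathfrak R_T=\mathcal O(\sum_i\omega_i(1/\sqrt T))$. If some $d_i\ge2$, Proposition 1(2) gives $\sum_i\omega_i(\tau)=\Theta(\sum_i\rho_i(\tau))$, and Theorem 2 completes the first claim. The second and third claims follow from the two theorems and Proposition 1(4)–(5).

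For the last statement, take $C_0\ge4$ and put $\tau=\sqrt{c/T}$. By Proposition 1(2), we have $\omega_i(\tau)\le5\rho_i(\tau)$ and

$$\frac{(1+c)LD^2}T\le2\sum_iG_iD_i\tau^2\le8\sum_iG_i\rho_i(\tau).\qquad\square$$

By convexity, $\operatorname{Reg}_{\bar S}$ also bounds the objective error in minimization and the duality gap in saddle-point problems. The hard instances have linear objectives, so Theorem 3 holds for these two classes as well. In particular, the $\mathcal O(1/T^2)$ rate asked about in [1] for unconstrained minimization has no counterpart on a compact domain with a block of dimension at least two.

## 5 Adaptive Analysis

The tuning (4) uses $c$, $\sigma$, $L$ and $G_i$. To remove this knowledge, we assume, as in [1], that $\|g\|\le B$ almost surely for some unknown $B$. Let

$$e(T)=\sum_i\omega_i(1/\sqrt T).$$

Let $J$ be the largest $j\ge1$ with $16^je(T)\le1/\sqrt T$, or $0$ if there is none. The method **(Adapt)** proceeds as follows.

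1. For $j=1,\dots,J$, run (BEG) with budget $\lfloor T/2^{j+1}\rfloor$, tuned by (4) for the guesses $c=L=G_i=2^j$ and $\sigma=0$. Abort this stage as soon as $\sum_tQ_t>16^je(T)$. If the stage ends without aborting, return its output.
2. If no stage succeeds, return the output of (BEG) with $K=\lfloor T/40\rfloor$, $b=G_i=1$, $\tau=1/K$ and $\gamma=1/\sqrt K$.

**Theorem 4.** *Suppose that $A$ is monotone and $L$-Lipschitz, and that the oracle is unbiased with $\|g\|\le B$. For all $T$ above a threshold depending only on $D$, (Adapt) makes at most $T$ calls and its output satisfies*

$$\mathbb E[\operatorname{Gap}(\hat x)]=\mathcal O(1/\sqrt T).$$

*If the noise is relative with parameter $c$, then*

$$\mathbb E[\operatorname{Gap}(\hat x)]=\mathcal O\Big(\frac1T+\sum_i\rho_i(1/\sqrt T)\Big).$$

*The implied constants depend only on $n,D,L,B$ and, in the second bound, $c$.*

By Proposition 3, a stage contributes little error in expectation even when its guesses are wrong. By Theorem 1, a stage with large enough guesses rarely aborts. Appendix E gives the details.

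## 6 Concluding remarks

Relative noise can give the deterministic rate without vanishing at the solution, because the normal vector that sustains the noise also supplies curvature. Theorem 3 quantifies this balance for every feasible set.

Several questions remain. We do not know whether the factor $\log(2n)$ is necessary. The adaptive method has the optimal order in $T$, but we do not claim that its constants are optimal. Finally, the weights $w_t$ are shared among the players, and we leave open whether a fully decentralized method can attain the same rates.

## A Further related work

**Relative noise.** The fast rates in [1, 8, 13, 15] concern solutions at which the operator vanishes. For constrained problems, Ji, Lan and Zhu [10] allow variance $\sigma_*^2+\varsigma\langle A(x)-A(x^*),x-x^*\rangle$ and obtain residuals of order $\sigma_*/\sqrt T$, up to logarithms and lower-order terms. For skew-symmetric operators, their condition reduces to uniformly bounded variance. Universal methods on bounded domains are studied in [2, 5].

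**Curved sets.** Bhaskara et al. [4] extend the hint model of [6] to imperfect hints. The exponent for $\ell_p$ balls in Table 1 appears in [18] for stochastic minimization, with logarithmic factors and under the condition $\nabla f(x^*)\ne0$. The $\Omega(\log T)$ regret lower bound of [9] uses instances with relative noise, which explains why (BEG) does not average uniformly.

**Techniques.** The two point updates in (BEG) follow Tseng [17]. Setting step-sizes by accumulated curvature is the idea of [3], and increasing weights remove a logarithm for strongly convex objectives in [12]. The auxiliary sequence in Appendix C is a device from [11]. Proposition 1(1) is the analogue for support functions of an inequality of Figiel [7]. The qualitative links between convexity of a set and smoothness of its support function are classical.

## B The modulus of a set

*Proof of Proposition 1.* Write $D=D_{\mathcal C}$ in this proof. The function $\rho$ is a supremum of convex functions of $\tau$. It is nondecreasing, and $\rho(0)=0$. If $y_\pm$ maximizes $\langle u\pm v,\cdot\rangle$ on $\mathcal C$, then

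$$h(u+v)+h(u-v)-2h(u)\le\langle v,y_+-y_-\rangle,\tag{B.1}$$

so $\rho(\tau)\le D\tau$. If $\nu$ is normal at $x$ and $y\in\mathcal C$, take $u=\nu$ and $v$ of length $\lambda$ in the direction $y-x$. Testing $h(u+v)$ at $y$ and $h(u-v)$ at $x$ gives

$$\rho(\lambda)\ge\lambda\|x-y\|-\langle\nu,x-y\rangle.\tag{B.2}$$

Next, we claim that

$$\rho(k\tau/2)\le k^2\rho(\tau)/2\qquad\text{for integers $k\ge1$ with }(k-1)\tau\le1.\tag{B.3}$$

Let $\|u\|=1$, $\|v\|\le\tau/2$ and $f(j)=h(u+jv)$. Then

$$f(k)+f(-k)-2f(0)=\sum_{|j|<k}(k-|j|)\big[f(j+1)+f(j-1)-2f(j)\big].$$

For $|j|<k$ we have $r:=\|u+jv\|\ge1/2$. By homogeneity of $h$ and convexity of $\rho$, each bracket is at most $r\rho(\tau/(2r))\le\rho(\tau)/2$. The coefficients sum to $k^2$, which proves (B.3).

*Part 1.* Let $k=\lceil2\lambda\rceil\le3\lambda$. If $(k-1)\tau\le1$, then (B.3) gives $\rho(\lambda\tau)\le\frac92\lambda^2\rho(\tau)$. Otherwise $2\lambda\tau>1$, and $\rho(\lambda\tau)\le D\lambda\tau\le2D\lambda^2\tau^2$. In both cases $\omega(\lambda\tau)\le5\lambda^2\omega(\tau)$.

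*Part 2.* Choose a plane through the origin containing the direction of a diameter $[x,y]$, and let $u$ be uniform on its unit circle. Then

$$\mathbb Eh(u)=\tfrac12\mathbb E[h(u)+h(-u)]\ge\tfrac12\mathbb E|\langle u,x-y\rangle|=D/\pi .$$

Let $u^\perp$ be the rotation of $u$ by a right angle in this plane. Both vectors $u\pm\tau u^\perp$ have the law of $\sqrt{1+\tau^2}\,u$. Hence, for $\tau\le1$,

$$\rho(\tau)\ge2\big(\sqrt{1+\tau^2}-1\big)D/\pi\ge D\tau^2/4 .$$

*Part 3.* Put $a=\langle\nu,x-y\rangle\in[0,D]$, $s=\omega(\tau)$ and $k=\max\{1,\lceil\sqrt{a/s}\,\rceil\}$. Since $s\ge D\tau^2$, we have $(k-1)\tau\le1$. Combining (B.2) at $\lambda=k\tau/2$ with (B.3) gives

$$\tau\|x-y\|\le2a/k+ks\le s+3\sqrt{as}.$$

By Cauchy–Schwarz, $\tau^2\|x-y\|^2\le10s(s+a)$, which is (1).

*Part 4.* Suppose $\mathcal C$ is strongly convex and $u$ is normal at $x$. Then $h(u\pm v)\le\langle u\pm v,x-Ru\rangle+R\|u\pm v\|$. The second difference is therefore at most

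$$R\big(\|u+v\|+\|u-v\|-2\big)\le R\|v\|^2 .$$

Conversely, suppose $\omega(\tau)\le R\tau^2$ along a sequence $\tau\to0$. Passing to the limit in (1) shows that $\mathcal C$ is strongly convex with radius $5R$.

*Part 5.* If $\nu$ is normal at two distinct points $x,y$, then (B.2) gives $\rho(\tau)\ge\tau\|x-y\|$. Otherwise the maximizer of $\langle u,\cdot\rangle$ is unique for every $u\ne0$. By compactness it is continuous in $u$, hence uniformly continuous on $\{1/2\le\|u\|\le3/2\}$. Then (B.1) gives $\rho(\tau)=o(\tau)$. $\square$

## C Template inequalities

*Proof of Proposition 2.* Call round $t$ *full* if $w_t=1/K$. There are at most $K$ full rounds. Call it a *reset by block $i$* if

$$w_{t+1}=\frac{r_{t+1}}{K\theta^i_t}<\min\{1/K,2w_t\},\qquad\text{where } r_t=\sqrt{nq^i_t}.$$

At such a reset, $r_{t+1}<\theta_t^i\le1$ and $w_t\theta^i_t>r_{t+1}/(2K)$. Hence

$$r_{t+1}-r_t\ge\frac{r_{t+1}^2-r_t^2}{2r_{t+1}}=\frac{nw_t\theta^i_t}{2r_{t+1}}>\frac n{4K}.$$

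Since $r_t$ is nondecreasing, the $j$-th reset by block $i$ leaves $Kw_{t+1}\ge r_{t+1}>jn/(4K)$.

Between resets, the weight doubles until it reaches $1/K$. So this reset is followed by at most $\#\{k\ge0:2^kjn<4K\}$ non-full rounds, up to and including the next reset by any block. Summing over $j\ge1$ gives at most $\sum_{k\ge0}4K/(n2^k)=8K/n$ rounds per block.

Up to the first reset, there are at most $\#\{k\ge0:2^k<K\}\le K$ non-full rounds. The total is at most $K+8K+K$. $\square$

*Proof of Proposition 3.* Fix a block and a round, and omit their indices. Write

$$z=X_t,\quad x=X_{t+1/2},\quad z^+=X_{t+1},\quad g=g_t,\quad g'=g_{t+1/2}.$$

Put $\Delta=g'-g$ and $M^+=M_{t+1}=M+m$, where $m=\kappa Gw\theta$. Let $a$ be the relevant block of $A(X_{t+1/2})$, and let $U'=g'-a$.

Fix $y\in\mathcal X_i$. By the definition of $N$,

$$w\langle g+N,x-y\rangle=\tfrac M2\big(\|z-y\|^2-\|x-y\|^2-\|z-x\|^2\big).$$

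The vector $N$ lies in the normal cone at $x$, and $\|N\|\ge G\theta$. Thus (1) gives

$$-w\langle N,x-y\rangle\le-m\|x-y\|^2+wGs .$$

Since the projection is nonexpansive,

$$w\langle\Delta,x-y\rangle\le\tfrac{M^+}2\big(\|x-y\|^2-\|z^+-y\|^2\big)+\tfrac{w^2}{2M^+}\|\Delta\|^2 .$$

Adding these three relations and using $M^+\ge M$ yields

$$\begin{aligned}w\langle g',x-y\rangle\le{}&\tfrac M2\|z-y\|^2-\tfrac{M^+}2\|z^+-y\|^2-\tfrac m2\|x-y\|^2\\&-\tfrac M2\|z-x\|^2+\tfrac{w^2}{2M}\|\Delta\|^2+wGs .\end{aligned}\tag{C.1}$$

To control the noise uniformly in $y$, define an auxiliary sequence by $Y_1=X_1$ and

$$\hat Y=\frac{MY+mx}{M^+},\qquad Y^+=\Pi_i\Big(\hat Y+\frac w{M^+}U'\Big).$$

Nonexpansiveness and convexity of the squared norm give

$$-w\langle U',\hat Y-y\rangle\le\tfrac M2\|Y-y\|^2+\tfrac m2\|x-y\|^2-\tfrac{M^+}2\|Y^+-y\|^2+\tfrac{w^2}{2M}\|U'\|^2 .\tag{C.2}$$

Add (C.1) and (C.2). The terms in $m$ cancel, and the left-hand side becomes

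$$w\langle a,x-y\rangle+w\langle U',x-\hat Y\rangle .$$

Now sum over blocks and over $t\le S$. The distances to $y$ telescope. Since $\kappa_i\le1/(10D_i)$ and $1/K\le\tau$, they leave at most

$$\sum_iM^i_1D_i^2\le\frac{D^2}{\gamma K}+\frac1{10}\sum_iG_iD_i\tau^2\le\frac{D^2}{\gamma K}+\Gamma .$$

The terms $wGs$ sum to at most $2\Gamma$. Only $\sum w\langle a,x-y\rangle$ still depends on $y$, so we may maximize over $y$ and then take expectations.

The quantities $w$, $M$, $x$, $\hat Y$, $g$ and the event $\{S\ge t\}$ are $\mathcal F_{t+1/2}$-measurable. Hence the terms $w\langle U',x-\hat Y\rangle$ have mean zero. Also,

$$\mathbb E\big[\|\Delta\|^2\mid\mathcal F_{t+1/2}\big]=\mathbb E\big[\|U'\|^2\mid\mathcal F_{t+1/2}\big]+\|a-g\|^2 .$$

So the terms in $\|\Delta\|^2$ and $\|U'\|^2$ together contribute at most $\mathbb E\sum_{t\le S}Q_t$. This proves (3). $\square$

## D Non-adaptive analysis

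*Proof of Theorem 1.* For $C_0$ large enough, $T\ge40b^2/c$. This gives $bK\ge T/40$ and $K\ge b/c$, so $\tau\ge1/K$. The bound on the number of calls follows from Proposition 2. Put

$$\delta=\frac cb=\tau^2K\le\frac1{1024},\qquad V=\frac{\gamma\sigma^2}b,\qquad \Lambda=\sum_i\frac{G_i}{\kappa_iK}=\frac{10\Gamma}\delta .$$

Define

$$\|v\|_t^2=\sum_i\frac{w_t^2}{M^i_t}\|v^i\|^2,\qquad Z_t=\|A(X_t)\|_t^2,$$

and let $U_t$ and $U_{t+1/2}$ be the errors in $g_t$ and $g_{t+1/2}$.

We have $w_t\le1/K$ and $M_t^i\ge1/(\gamma K)$, so $w_t^2/M_t^i\le\gamma w_t\le\gamma/K$. We also have $\|v\|_{t+1}^2\le4\|v\|_t^2$. Since $\gamma L\le1/8$, for all rounds $t,t'$ and all $x,x'\in\mathcal X$,

$$\|A(x)-A(x')\|_{t'}^2\le\frac{\gamma L^2}K\|x-x'\|^2\le\frac1{64}\sum_iM^i_t\|x^i-x'^i\|^2 .\tag{D.1}$$

**Step 1: bounding $Q_t$.** By Assumption 2 and (D.1),

$$\begin{aligned}\mathbb E\big[\|U_t\|_t^2\mid\mathcal F_t\big]&\le\delta Z_t+w_tV,\\ \mathbb E\big[\|U_{t+1/2}\|_t^2\mid\mathcal F_{t+1/2}\big]&\le2\delta Z_t+\delta P_t/32+w_tV .\end{aligned}\tag{D.2}$$

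Write $g_{t+1/2}-g_t=U_{t+1/2}+[A(X_{t+1/2})-A(X_t)-U_t]$. The bracket is $\mathcal F_{t+1/2}$-measurable, and its squared $\|\cdot\|_t$-norm is at most $P_t/32+2\|U_t\|_t^2$. Therefore

$$\mathbb E[Q_t\mid\mathcal F_t]\le4\delta Z_t+\tfrac1{16}\mathbb E[P_t\mid\mathcal F_t]+3w_tV .\tag{D.3}$$

**Step 2: bounding $Z_{t+1}$.** For each block,

$$\|A^i(X_t)\|\le G_i\theta^i_t+\frac{M^i_t}{w_t}\|X^i_t-X^i_{t+1/2}\|+\|U^i_t\| .$$

If $\theta^i_t=1$, this follows from Assumption 1. Otherwise $G_i\theta_t^i=\|N^i_t\|$, and it follows from the definition of $N^i_t$.

Adding $\|A^i(X_{t+1})-A^i(X_t)\|$ bounds $\|A^i(X_{t+1})\|$ by a sum of four terms. By nonexpansiveness of the projection,

$$\sum_iM^i_t\|X^i_{t+1}-X^i_t\|^2\le2P_t+2Q_t .$$

Squaring the four-term bound and applying (D.1) therefore gives

$$Z_{t+1}\le4H_t+17P_t+\tfrac18Q_t+16\|U_t\|_t^2,\qquad H_t:=\sum_i\frac{(w_{t+1}\theta^i_tG_i)^2}{M^i_{t+1}} .\tag{D.4}$$

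**Step 3: summing $H_t$.** The weight rule gives

$$w_{t+1}\theta^i_t\le\frac{\min\{1,\sqrt{nq^i_{t+1}}\}}K,\qquad w_{t+1}\theta^i_t\le2(q^i_{t+1}-q^i_t).$$

Multiply these bounds and use $M^i_{t+1}\ge\kappa_iG_iq^i_{t+1}$. The function $\min\{1,\sqrt{nq}\}/q$ is decreasing, and $q^i_{\bar S+1}\le3$. So, on every sample path,

$$\sum_{t\le\bar S}H_t\le2\Lambda\int_0^3\frac{\min\{1,\sqrt{nq}\}}q\,dq=2\Lambda\big(2+\log(3n)\big).\tag{D.5}$$

The initialization gives $Z_1\le\sum_iG_i/(\kappa_iK^2)\le\Lambda$.

**Step 4: closing the inequalities.** Let $\mathbf P,\mathbf Q,\mathbf Z$ be the expected sums of $P_t,Q_t,Z_t$ over $t\le\bar S$. They are finite. Recall that $\{\bar S\ge t\}\in\mathcal F_t$ and that the total weight is at most $2$. With $\ell=17+8\log(3n)$, inequalities (D.2)–(D.5) give

$$\mathbf Q\le4\delta\mathbf Z+\tfrac1{16}\mathbf P+6V,\qquad \mathbf Z\le\ell\Lambda+17\mathbf P+\tfrac18\mathbf Q+16\delta\mathbf Z+32V .$$

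Since $\delta\le1/1024$ and $\delta\Lambda=10\Gamma$, the second inequality implies

$$4\delta\mathbf Z\le80\ell\Gamma+\tfrac{17}{128}\mathbf P+\tfrac1{1024}\mathbf Q+\tfrac14V .$$

Substituting this into the first gives

$$\mathbf Q\le\tfrac14\mathbf P+81\ell\Gamma+7V .\tag{D.6}$$

Proposition 3 now yields

$$\mathbb E\operatorname{Reg}_{\bar S}+\tfrac14\mathbf P\le\frac{D^2}{\gamma K}+(81\ell+3)\Gamma+7V .$$

Both terms on the left are nonnegative. Together with (D.6), this bounds $\mathbb E\operatorname{Reg}_{\bar S}$ and $\mathbf Q$ by a universal multiple of $D^2/(\gamma K)+V+\log(2n)\Gamma$.

Finally, by (4) and Proposition 1(1),

$$\frac{D^2}{\gamma K}+V\le\frac{8LD^2}K+\frac{2\sigma D}{\sqrt{bK}},\qquad s_i\le\omega_i\big(\sqrt{40c/T}\big)\le200\,\omega_i\big(\sqrt{c/T}\big).$$

Since $b\le1024c+1$ and $bK\ge T/40$, the bound (5) follows from (2). $\square$

*Proof of Theorem 2.* Let $\eta=1/(2\sqrt T)$ and $\tau=\eta\sqrt c/2=\frac14\sqrt{c/T}\le\frac18$. In block $i$, choose $\|u_i\|=1$ and $\|v_i\|\le1$ so that the pair $(u_i,\tau v_i)$ attains $\rho_i(\tau)$. For $\epsilon\in\{\pm1\}^n$, let the oracle ignore the query point and return

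$$g^i=-\frac{G_i}2\Big(u_i+\frac{\sqrt c}2\,\xi_iv_i\Big),$$

where the $\xi_i$ are independent signs with $\mathbb E\xi_i=\epsilon_i\eta$.

The mean is the constant operator $A^i=-\frac{G_i}2(u_i+\epsilon_i\tau v_i)$, and $G_i/4\le\|A^i\|\le G_i$. The variance of block $i$ is at most $cG_i^2/16\le c\|A^i\|^2$. So the instance is admissible, and the stated bound on $\|g^i\|$ holds.

With $h_i$ the support function of $\mathcal X_i$, the gap equals $\sum_iF_i^{\epsilon_i}(\hat x^i)$, where

$$F_i^{\pm}(x)=\frac{G_i}2\big[h_i(u_i\pm\tau v_i)-\langle u_i\pm\tau v_i,x\rangle\big]\ge0 .$$

Since $\langle u_i,x\rangle\le h_i(u_i)$, we have $F_i^++F_i^-\ge G_i\rho_i(\tau)/2$ on $\mathcal X_i$.

We may give the algorithm all $T$ answers in advance. Under two sign vectors that differ only in coordinate $i$, the laws of these answers have Kullback–Leibler divergence

$$T\eta\log\frac{1+\eta}{1-\eta}\le4T\eta^2=1 .$$

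By Pinsker's inequality, their total variation distance is at most $3/4$. The two expected losses in block $i$ therefore sum to at least $G_i\rho_i(\tau)/8$. Averaging over $\epsilon$ and summing over $i$, some $\epsilon$ has expected gap at least $\sum_iG_i\rho_i(\tau)/16$. By (B.3) with $k=8$, we have $\rho_i(\sqrt{c/T})\le32\rho_i(\tau)$, which proves the theorem. $\square$

For absolute noise, take instead $g^i=\sigma_i\xi_iv_i$, with $v_i$ a unit vector along a diameter of $\mathcal X_i$. This is admissible once $\eta\sigma_i\le G_i$. The two losses in block $i$ sum to $\eta\sigma_iD_i$, and the same argument gives the lower bound $\sum_i\sigma_iD_i/(16\sqrt T)$.

## E Adaptive analysis

*Proof of Theorem 4.* Since $e(T)\ge D/T$, every $1\le j\le J$ satisfies $16^j\le\sqrt T/D$. So, for $T$ above a threshold depending only on $D$, each stage meets the budget requirement of Theorem 1 for its guess of $c$. In particular, its parameters satisfy $\tau\ge1/K$. By Proposition 2, the stages use at most $T/2$ calls in total, and so does the final run. Below, $C$ denotes constants depending only on $n,D,B$.

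**The error of a stage.** Up to universal constants, stage $j$ has $K\asymp T/4^j$, $\gamma\asymp2^{-j}$ and $\tau^2\asymp4^j/T$. Proposition 1(1) gives

$$\frac{D^2}{\gamma K}+3\Gamma\le C\,8^je(T).$$

Let $S$ be the round at which the stage ends or aborts. It is a stopping round. Every $Q_t$ is at most $4B^2\gamma/K\le C2^je(T)$, so $\sum_{t\le S}Q_t\le C16^je(T)$. By (2) and Proposition 3,

$$\mathbb E\big[\operatorname{Gap}(\hat x)\,\mathbf 1\{\text{stage $j$ succeeds}\}\,\big|\,\text{stage $j$ is reached}\big]\le C\,16^je(T).\tag{E.1}$$

This holds whether or not the guesses are valid.

**The final run.** Here $\sum_tQ_t\le4B^2\gamma\sum_tw_t\le8B^2/\sqrt K$ and $\Gamma\le2\sum_iD_i/K$. By Proposition 3, its conditional expected gap is at most $C/\sqrt T$. Since $\sum_{j=1}^J16^je(T)\le2/\sqrt T$, summing (E.1) proves the first claim.

**Relative noise.** Once $2^j\ge\max\{c,L,B\}$, the guesses of stage $j$ satisfy Assumptions 1 and 2. If this stage were run to completion, Theorem 1 and Proposition 1(1) would give $\mathbb E\sum_tQ_t\le C8^je(T)$. By Markov's inequality, it aborts with conditional probability at most $C2^{-j}$.

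Hence there is a $j_0$, independent of $T$, such that every stage $j\ge j_0$ aborts with conditional probability at most $1/32$. Regard the final run as stage $J+1$. It also satisfies (E.1), because $1/\sqrt T<16^{J+1}e(T)$. Therefore

$$\mathbb E[\operatorname{Gap}(\hat x)]\le C\,e(T)\sum_{j\ge1}16^j\min\{1,32^{\,j_0-j}\}=\mathcal O(e(T)).$$

Since $e(T)=\sum_i\rho_i(1/\sqrt T)+\sum_iD_i/T$, this is the second claim. $\square$
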